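# Robust transport needs spare anchor points

Claude

*Autonomous unpublished manuscript*

## Abstract

Routing mass through a few learned anchors is a common way to protect optimal transport (OT) from outliers, but the evidence that it protects the transport plan has been empirical. Here, we study how much protection anchors can give. We consider all randomized methods that return a plan with $K$ anchors whose squared Euclidean cost is within a small constant of the best plan with $k$ anchors. We ask what fraction of outliers such a method can tolerate, uniformly over the dimension and the number of points, before its plan changes substantially.

The answer depends sharply on $K$. When $K$ is close to $k$, it is $1/k$ up to a logarithmic factor. When $K$ is a large constant multiple of $k$, it rises to order at least $1/\log k$. When $K$ is a large power of $k$, it is $1/\sqrt{\log k}$ up to a factor $\sqrt{\log\log k}$, and the same upper bound holds for any number of anchors.

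## 1. Introduction

Optimal transport aligns two datasets by finding the cheapest plan that moves one onto the other. In applications such as domain adaptation, the plan itself is the object of interest, so it should not change when a few data points are corrupted.

Low-rank transport was designed in part for this purpose. Forrow et al. (2019) send all mass through $k$ shared anchors. Lin, Azabou and Dyer (2021) learn separate source and target anchors in latent optimal transport (LOT). They measure how far the plan moves when outliers are added to Gaussian mixtures, and find that anchored plans generally move less than OT plans. Their theory bounds the sampling error of the optimal value. It leaves open whether an anchored plan can be made robust in general, and how many anchors this takes.

In this work, we answer these questions in the minimax sense. Anchors do give robustness that is independent of the dimension and the sample size. However, a method with no spare anchors must find nearly the best ones, and this makes it exponentially more fragile than a method with a constant factor more.

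We make three contributions. (i) We define the outlier tolerance of an anchor budget and construct three robust rules (Section 3). (ii) We show that with almost no spare anchors, replacing a bounded number of points forces every accurate method to reroute a constant fraction of the mass. This includes every accurate solver of the LOT objective. (iii) We determine the tolerance of large budgets up to a factor $\sqrt{\log\log k}$ (Section 5).

## 2. Background

**Optimal transport:** Let $V$ be a finite subset of a Euclidean space of any dimension, with diameter at most $1$. Let $\mathbf C_{xy}=\|x-y\|^2$. An input is a pair $(\mu,\nu)$ of probability vectors on $V$. A plan is a coupling $P$ of $\mu$ and $\nu$, and its cost is $\langle\mathbf C,P\rangle$.

Write $\mathrm{TV}(p,p')=\frac12\|p-p'\|_1$. Two inputs are *$\delta$-close* if $\mathrm{TV}(\mu,\mu')+\mathrm{TV}(\nu,\nu')\le\delta$. This covers replacing a fraction $\delta$ of either dataset by arbitrary points of $V$.

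**Transport through anchors:** A *$k$-anchor plan* has the LOT form
$$P=P_x\,\mathrm{diag}(u_z^{-1})\,P_z\,\mathrm{diag}(v_z^{-1})\,P_y,$$
with at most $k$ anchors on each side. The three factors couple source points to source anchors, source anchors to target anchors, and target anchors to target points. The vectors $u_z,v_z$ are the anchor masses.

Equivalently, $P$ is the $(x,y)$-marginal of a *$k$-anchor model*
$$q(l,x,y)=\pi_l\,\alpha_l(x)\,\beta_l(y),\qquad l\in[k],$$
where $\pi,\alpha_l,\beta_l$ are probability vectors. For one direction, condition on the source anchor. For the other, take $P_z$ diagonal. Let $\mathrm{OT}_k(\mu,\nu)$ be the least cost of a $k$-anchor plan.

**Two standard tools:** *Correlated sampling* (Broder, 1997; Kleinberg and Tardos, 2002) uses one random seed to draw $\omega(p)\sim p$ for every law $p$ on a finite set, with
$$\Pr[\omega(p)\ne\omega(p')]\le2\,\mathrm{TV}(p,p').$$

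*Completion* (Altschuler et al., 2017) turns a nonnegative matrix $Q$ with marginals at most $\mu,\nu$ into a plan, using one more anchor:
$$\mathrm{Comp}(Q)=Q+\frac{(\mu-Q\mathbf 1)(\nu-Q^T\mathbf 1)^T}{1-\|Q\|_1}.$$
The last term is zero if $\|Q\|_1=1$.

## 3. Robust Latent Transport

### 3.1 Motivation

With exactly $k$ anchors, the choices of different anchors constrain each other. If one anchor moves to serve an outlier, the points it leaves behind must be served by another, and the change can spread through the dataset. With spare anchors, one can instead learn a stable distribution over anchors and draw from it independently. Outliers then replace only a small fraction of the draws.

### 3.2 Problem formulation

**Definition 1.** A *rule with budget $K$* maps an input and a random seed $\xi$ to a $K$-anchor plan $P_\xi(\mu,\nu)$. It is *$(\varepsilon,\delta)$-robust at level $k$* if, for all $\delta$-close inputs,
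$$\mathbb E\langle\mathbf C,P_\xi(\mu,\nu)\rangle\le \mathrm{OT}_k(\mu,\nu)+\varepsilon,\qquad \mathbb E\,\mathrm{TV}\big(P_\xi(\mu,\nu),P_\xi(\mu',\nu')\big)\le\varepsilon .$$
The *outlier tolerance* $\delta^*_\varepsilon(k,K)$ is the supremum of the $\delta\le1$ for which such a rule exists on every $V$.

The seed models choices such as a random initialization, and the outliers are chosen without seeing it. Rules have unlimited computing time.

**Theorem 1.** *There is an absolute constant $\varepsilon_0>0$ with the following property. For every $\varepsilon\in(0,\varepsilon_0]$ there are $c_\varepsilon,C_\varepsilon>0$ such that, for all large $k$:*

*(a) If $k\le K\le(1+\varepsilon_0)k$, then*
$$\frac{c_\varepsilon}{k\log k}\le\delta^*_\varepsilon(k,K)\le\frac{C_\varepsilon}{k}.$$

*(b) If $K\ge 18k/\varepsilon^2$, then*
$$\frac{c_\varepsilon}{\log k}\le\delta^*_\varepsilon(k,K)\le C_\varepsilon\sqrt{\frac{\log\log k}{\log k}}.$$

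*(c) If $K\ge k^{C_\varepsilon}$, including $K=\infty$, then*
$$\frac{c_\varepsilon}{\sqrt{\log k}}\le\delta^*_\varepsilon(k,K)\le C_\varepsilon\sqrt{\frac{\log\log k}{\log k}}.$$

### 3.3 Algorithms

We now describe the rules behind the three lower bounds on $\delta^*_\varepsilon$. Throughout, $k\ge2$ and $\varepsilon\le1$.

***(1) Selecting a sketch:*** The set of $k$-anchor models is not convex, so we optimize over laws of samples from them. Fix an integer $t\ge 1$. A model $q$ has two *sketches*, each a law on lists with entries indexed by $0,\dots,t$.

- The *global sketch* is the law of $t+1$ independent triples $(L_i,X_i,Y_i)\sim q$. Its reference law is $R=(\mathrm{unif}_{[k]}\otimes\mu\otimes\nu)^{\otimes(t+1)}$.
- The *local sketch* is $\sum_l\pi_l(\alpha_l\otimes\beta_l)^{\otimes(t+1)}$, the law of $t+1$ pairs $(X_i,Y_i)$ that share one hidden label. Its reference law is $R=(\mu\otimes\nu)^{\otimes(t+1)}$.

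For either kind, let $\Pi$ be the minimizer of
$$\mathbb E_\Pi\|X_0-Y_0\|^2+\eta\,\mathrm{KL}(\Pi\|R),\qquad \eta=\frac{\varepsilon}{4(t+1)\log k},\tag{1}$$
over the convex hull of the sketches of all $k$-anchor models for $(\mu,\nu)$. This set is compact and the objective is strictly convex. Write $\omega$ for entries $1,\dots,t$ of the list, and $\Pi_\omega$ for the conditional law of entry $0$ given $\omega$.

***(2) Rule A, with $k$ anchors:*** Use the global sketch with $t=\lceil8k/\varepsilon\rceil$. Draw $\omega$ by correlated sampling and return
$$P(x,y)=\sum_{l}\Pi_\omega(l)\,\Pi_\omega(x|l)\,\Pi_\omega(y|l).$$

***(3) Rule B, with $O(k)$ anchors:*** Use the local sketch with $t=\lceil8/\varepsilon\rceil$, and let $\alpha_\omega,\beta_\omega$ be the marginals of $\Pi_\omega$. Draw $\omega_1,\dots,\omega_N$ by correlated sampling with independent seeds, where $N=\lceil16k/\varepsilon^2\rceil$. Form
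$$\hat P=\frac1N\sum_{j=1}^N\alpha_{\omega_j}\otimes\beta_{\omega_j}.$$
Scale each row whose sum exceeds $\mu_x$ down to that value. Then do the same for the columns and $\nu$, and return the completion.

***(4) Rule C, with polynomially many anchors:*** Set $\kappa=\varepsilon/37$, $T=\kappa/\log(2k)$ and $w_{xy}=1-\mathbf C_{xy}$. Define
$$h(z)=(1-\kappa)z+\tfrac{\kappa}{2}z^2,\qquad \psi(z)=(e^{z/T}-1)_+,\qquad \Psi(z)=\int_0^z\psi .$$
Choose $f,g\ge0$ minimizing the convex function
$$\sum_x\mu_xh(f_x)+\sum_y\nu_yh(g_y)+\sum_{x,y}\mu_x\nu_y\Psi(w_{xy}-f_x-g_y).\tag{2}$$
Truncating at $1$ does not increase (2), so we take $f,g\le1$. Put $Q_{xy}=\mu_x\nu_y\psi(w_{xy}-f_x-g_y)$.

Translate $V$ so that $0\in V$. The seed is a matrix $G$ with independent $\mathcal N(0,1/D)$ entries and
$$D=\lceil8\kappa^{-2}(1/T+\log(12/\kappa))\rceil$$
rows. Fix a $\kappa$-net of the ball of radius $2$ in $\mathbb R^D$ with at most $(5/\kappa)^D$ points. Partition $V$ into cells according to the net point nearest to $Gx$, with one more cell for $\|Gx\|>2$. Return $\mathrm{Comp}(\tilde Q)$, where
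$$\tilde Q=\sum_{\text{cells }A,B}Q(A\times B)\;\mu(\cdot|A)\otimes\nu(\cdot|B).$$

***(5) Computation:*** Rule C requires one explicit convex program. Rules A and B optimize over a convex hull for which we give no efficient description, so they serve as existence proofs.

## 4. Related Work

**Low-rank transport:** Later work developed solvers (Scetbon et al., 2021; Halmos et al., 2024), statistical bounds for the value (Scetbon and Cuturi, 2022), and approximation algorithms (Schmidt et al., 2026). We know of no earlier bound, in either direction, on the best achievable outlier tolerance of plans with learned anchors.

**Relationship to stability of OT:** Stability in the marginals has been studied for exact plans (Ford, 2026), entropic plans (Eckstein and Nutz, 2022), and quadratically regularized plans (González-Sanz and Nutz, 2026). González-Sanz and Avella Medina (2026) study pointwise breakdown of OT maps. These works analyze particular plans without a rank constraint.

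Lemma 1 below adapts the shadow argument of Eckstein and Nutz to sketches. Applied directly to entropic OT, that argument gives tolerance of order $1/\log k$ with no bound on the number of anchors. Program (2) is a variant of unbalanced entropic OT (Chizat et al., 2018). We analyze it with a logarithmic test function, as in Moser's method for elliptic equations.

**Relationship to algorithmic sensitivity:** Yoshida and Ito (2022) study clustering under deletion of a random point. Kumabe and Yoshida (2023) and Yoshida and Zhang (2025) stabilize matchings by regularizing and then sampling. Fleming and Yoshida (2024) use probabilistically checkable proofs to obtain polynomial sensitivity lower bounds for approximation algorithms.

**Sources of other techniques:** Rules A and B combine centroid estimation from small samples (Inaba et al., 1994) with rounding by conditioning (Barak et al., 2011). Lemma 4 is an overlap-gap argument (Gamarnik, 2021), amplified along a reversible chain in the manner of Huang and Sellke (2025). Graph covering problems were encoded in $k$-means by Awasthi et al. (2015). The lattice in Proposition 5 is related to the induced-matching construction of Fischer et al. (2002).

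## 5. Theoretical Analysis

Theorem 1 follows from Propositions 1–5, since a rule with budget $K$ also has every larger budget. All proofs are in Appendix A. The letters $c,C$ denote positive absolute constants.

**No spare anchors:** Exactly $k$ learned anchors already give a tolerance that does not depend on $V$.

**Proposition 1.** *Rule A has budget $k$ and is $(\varepsilon,\delta)$-robust at level $k$ for $\delta=c\,\varepsilon^4/(k\log k)$.*

The factor $k$ cannot be removed.

**Proposition 2.** *There is an absolute constant $\varepsilon_0\in(0,10^{-3}]$ such that, for every large $k$, there are a set $V$ and a family of $n$-point subsets of $V$, with $k\le n\le Ck$, having the following property. Consider the inputs in which $\mu=\nu$ is uniform on one of these subsets. Suppose a rule with budget at most $(1+\varepsilon_0)k$ has expected cost at most $\mathrm{OT}_k+\varepsilon_0$ on each of them. Then, for two subsets that differ in at most $C$ points, the expected total variation distance between its plans exceeds $\varepsilon_0$.*

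The result also applies to the three-stage objective of Lin et al. (2021). With source and target anchors $Z^x,Z^y$, this objective is
$$\mathcal L=\mathbb E\big[\|X-Z^x\|^2+\|Z^x-Z^y\|^2+\|Z^y-Y\|^2\big].$$

**Corollary 1.** *The conclusion of Proposition 2 holds for every randomized algorithm that minimizes $\mathcal L$, with $k$ anchors on each side, to expected additive error $\varepsilon_0/3$.*

**A constant factor more anchors:** Independent sampling of anchors removes the factor $k$.

**Proposition 3.** *Rule B has budget at most $18k/\varepsilon^2$ and is $(\varepsilon,\delta)$-robust at level $k$ for $\delta=c\,\varepsilon^4/\log k$.*

**The limit of large budgets:** Strong convexity alone gives a change of order $\sqrt{\delta\log k}$. Rule C improves this to nearly $\delta\sqrt{\log k}$.

**Proposition 4.** *Rule C has budget at most $k^{C_\varepsilon}$ and expected cost at most $\mathrm{OT}_k+\varepsilon$. Suppose $s=37\delta\sqrt{\log(2k)}/\varepsilon\in(0,1]$. Then, for every seed, its plans on $\delta$-close inputs satisfy*
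$$\mathrm{TV}(P,P')\le61\,s\sqrt{\log(e/s)}.$$

No budget does much better.

**Proposition 5.** *If $\varepsilon\le10^{-3}$ and the integer $d\ge1$ satisfies $(d+1)^d\le k$, then $\delta^*_\varepsilon(k,\infty)\le1/\sqrt d$.*

The largest such $d$ has order $\log k/\log\log k$. In these instances, $\mathrm{OT}_k$ equals the unconstrained OT cost. Hence every accurate method for unconstrained OT has a tolerance that vanishes as the number of points grows, whereas a fixed level $k$ admits a fixed tolerance.

## 6. Discussion

We showed that the outlier tolerance of anchored transport rises from $k^{-1+o(1)}$ to $(\log k)^{-\Theta(1)}$ when the anchor budget grows by a constant factor. The bounds are worst-case and $\varepsilon_0$ is small, so they are consistent with the good behavior observed on well-separated mixtures.

Three questions remain open. We do not know the exact ratio $K/k$ at which the rise occurs. We do not know whether $O(k)$ anchors already reach tolerance $1/\sqrt{\log k}$. Finally, we do not have an efficient implementation of Rule B.

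# Appendix

## A. Detailed proofs

In A.1 and A.2, primes denote objects built from a $\delta$-close input with the same seed. For two joint laws $p,p'$, we will use
$$\sum_ap(a)\,\mathrm{TV}\big(p(\cdot|a),p'(\cdot|a)\big)\le2\,\mathrm{TV}(p,p').\tag{3}$$
Indeed, the left side is the distance from $p$ to the law $p(a)p'(b|a)$, and that law is within $\mathrm{TV}(p,p')$ of $p'$. Undefined conditional laws may be chosen arbitrarily.

### A.1 Proof of Propositions 1 and 3

**Lemma 1.** *For either sketch, the minimizer of (1) satisfies $\mathbb E_\Pi\|X_0-Y_0\|^2\le\mathrm{OT}_k+\varepsilon/2$. Under correlated sampling,*
$$\mathbb E\,\mathrm{TV}(\Pi_\omega,\Pi'_{\omega'})\le4\big((t+1)\delta+\sqrt{\delta/\eta}\big).$$

*Proof.* Write $H$ for entropy and $I$ for mutual information. For a model $q$,
$$\mathrm{KL}(q\|\mathrm{unif}_{[k]}\otimes\mu\otimes\nu)=\log k-H(L)+I(L;X)+I(L;Y)\le2\log k.$$
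So its global sketch has divergence at most $2(t+1)\log k$ from $R$. By convexity, its local sketch has divergence at most $(t+1)(I(L;X)+I(L;Y))$, which obeys the same bound. Testing (1) on the sketch of an optimal model gives the cost bound.

Take Markov kernels that send $\mu$ to $\mu'$ and $\nu$ to $\nu'$, and that move a point with probabilities $\mathrm{TV}(\mu,\mu')$ and $\mathrm{TV}(\nu,\nu')$. Apply them independently to every point in the list. This maps sketches for $(\mu,\nu)$ to sketches for $(\mu',\nu')$, and it maps $R$ to $R'$.

Let $\tilde\Pi$ be the image of $\Pi$. Under $\Pi$, each $X_i$ has law $\mu$ and each $Y_i$ has law $\nu$. Hence $\mathrm{TV}(\Pi,\tilde\Pi)\le(t+1)\delta$, and the first term of (1) grows by at most $\delta$. The second term does not grow, by data processing.

By symmetry, the two optimal values differ by at most $\delta$. So $\tilde\Pi$ is $2\delta$-optimal for the primed problem. The Pythagorean inequality for relative entropy on a convex set and Pinsker's inequality give
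$$2\delta\ge\eta\,\mathrm{KL}(\tilde\Pi\|\Pi')\ge2\eta\,\mathrm{TV}(\tilde\Pi,\Pi')^2 .$$
Thus $\mathrm{TV}(\Pi,\Pi')\le(t+1)\delta+\sqrt{\delta/\eta}$.

The event $\omega\ne\omega'$ contributes at most $2\,\mathrm{TV}(\Pi,\Pi')$ to the expectation in the lemma. By (3), so does its complement. ∎

*Proof of Proposition 1.* We may generate $\Pi$ by drawing a random model $q$ and then its sketch. Thus $\Pi_\omega$ is a mixture of models for $(\mu,\nu)$, and Rule A returns a $k$-anchor plan with the correct marginals.

Let $a,b$ be the means of $\alpha_{L_0},\beta_{L_0}$, and let $\mathcal F=\sigma(\omega,L_0)$. Rule A replaces $(X_0,Y_0)$ by a pair that is conditionally independent given $\mathcal F$. This raises the expected cost by
$$2\,\mathbb E\big\langle X_0-\mathbb E[X_0|\mathcal F],\,Y_0-\mathbb E[Y_0|\mathcal F]\big\rangle .$$
Given $q$ and $\mathcal F$, the points $X_0,Y_0$ are independent with means $a,b$. The increase is therefore at most
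$$\mathbb E\|a-\mathbb E[a|\mathcal F]\|^2+\mathbb E\|b-\mathbb E[b|\mathcal F]\|^2.\tag{4}$$

Let $n_0$ be the number of triples in $\omega$ with label $L_0$. Estimate $a$ and $b$ by the averages over these triples, or by a fixed point of $V$ if $n_0=0$. The estimates are $\mathcal F$-measurable. Given $q$ and the labels, each has mean squared error at most $2/(n_0+1)$.

A binomial variable $B$ with parameters $t,p$ satisfies $\mathbb E[1/(B+1)]\le1/((t+1)p)$. Averaging over $L_0\sim\pi$ gives $\mathbb E[1/(n_0+1)]\le k/(t+1)$. So (4) is at most $4k/(t+1)\le\varepsilon/2$, and the cost condition follows from Lemma 1.

Comparing the label laws and applying (3) to both conditional laws gives $\mathrm{TV}(P,P')\le5\,\mathrm{TV}(\Pi_\omega,\Pi'_{\omega'})$. Here $t+1\le10k/\varepsilon$ and $1/\eta\le40k\varepsilon^{-2}\log k$. Lemma 1 now gives expected change at most $\varepsilon$ for the stated $\delta$. ∎

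*Proof of Proposition 3.* Scaling rows and columns preserves the number of product terms, so the budget is $N+1\le18k/\varepsilon^2$.

Generate $\Pi$ from a random model $q$ and a hidden label $L$. The argument for (4) applies with $\mathcal F=\sigma(\omega)$ and with $a,b$ the means of $\alpha_L,\beta_L$. All $t$ pairs now carry the same label, so (4) is at most $2/t$. Hence
$$\mathbb E\langle\mathbf C,\hat P\rangle\le\mathrm{OT}_k+3\varepsilon/4.$$

We have $\alpha_\omega=\mathbb E[\alpha_L|\omega]$ and $\mathbb E\alpha_\omega=\mu$. Since $\pi_l\alpha_l\le\mu$, Jensen's inequality gives
$$\mathbb E\sum_x\frac{\alpha_\omega(x)^2}{\mu_x}\le\mathbb E\sum_l\sum_x\frac{\pi_l\alpha_l(x)^2}{\mu_x}\le k,$$
where $x$ ranges over the support of $\mu$. By independence and Cauchy–Schwarz, $\mathbb E\|\hat P\mathbf 1-\mu\|_1\le\sqrt{k/N}$. The same holds for the columns.

The two scalings remove mass at most $\frac12\|\hat P\mathbf 1-\mu\|_1+\frac12\|\hat P^T\mathbf 1-\nu\|_1$, and completion adds the same mass back. So $\mathbb E\,\mathrm{TV}(P,\hat P)\le\varepsilon/4$, which proves the cost condition.

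Finally, $\mathrm{TV}(\alpha_\omega\otimes\beta_\omega,\alpha'_{\omega'}\otimes\beta'_{\omega'})\le2\,\mathrm{TV}(\Pi_\omega,\Pi'_{\omega'})$. Lemma 1 gives
$$\mathbb E\,\mathrm{TV}(P,P')\le\varepsilon/2+8\big((t+1)\delta+\sqrt{\delta/\eta}\big).$$
Since $t+1\le10/\varepsilon$ and $1/\eta\le40\varepsilon^{-2}\log k$, this is at most $\varepsilon$ for the stated $\delta$. ∎

### A.2 Proof of Proposition 4

**Lemma 2.** *The matrix $Q$ has marginals at most $\mu,\nu$, and*
$$Q\le e^{1/T}\mu\otimes\nu,\qquad \langle w,Q\rangle\ge1-\mathrm{OT}_k-2\kappa,\qquad \|Q-Q'\|_1\le26\,s\sqrt{\log(e/s)} .$$

*Proof.* The entrywise bound follows from $w\le1$ and $f,g\ge0$. The optimality conditions for (2) read
$$(Q\mathbf 1)_x\le\mu_xh'(f_x),\quad\text{with equality if }f_x>0,\tag{5}$$
and likewise for the columns. The marginal bounds follow because $1-\kappa\le h'\le1$ on $[0,1]$.

*Cost.* Let $F=\langle\mu,f\rangle+\langle\nu,g\rangle$. We have $w_{xy}\ge f_x+g_y$ wherever $Q_{xy}>0$, so (5) gives $\langle w,Q\rangle\ge(1-\kappa)F$.

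An optimal $k$-anchor plan $P^*$ satisfies $\mathrm{KL}(P^*\|\mu\otimes\nu)=I(X;Y)\le H(L)\le\log k$. The variational formula for relative entropy and the bound $e^{z/T}\le1+\psi(z)$ give
$$\langle w,P^*\rangle-F\le T\log k+T\log(1+\|Q\|_1)\le\kappa .$$
Since $\langle w,P^*\rangle=1-\mathrm{OT}_k$, the second inequality follows.

*Stability.* Define $\bar Q,\bar Q'$ from the same potentials as $Q,Q'$, but with the common weights $\bar R=\min(\mu,\mu')\otimes\min(\nu,\nu')$. Then $\bar Q\le Q$, and the marginal bounds give $\|Q-\bar Q\|_1\le\delta$. The same holds for $Q'$.

Put $u=f'-f$, $v=g'-g$, $m=\max(\mu,\mu')$ and $n=\max(\nu,\nu')$. The slope of $\psi$ lies between $0$ and $(1+\psi)/T$, so
$$J_{xy}:=(\bar Q-\bar Q')_{xy}=\gamma_{xy}(u_x+v_y),\qquad 0\le\gamma\le(\bar R+Q+Q')/T .$$
Thus $\gamma$ has row sums at most $3m_x/T$, column sums at most $3n_y/T$, and total mass at most $3/T$.

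If $u_x>0$, then $f'_x>0$, and (5) gives
$$(Q\mathbf 1-Q'\mathbf 1)_x\le\mu_xh'(f_x)-\mu'_xh'(f'_x)\le|\mu_x-\mu'_x|-\kappa m_xu_x .$$
The case $u_x<0$ is symmetric. Therefore
$$\mathrm{sgn}(u_x)(J\mathbf 1)_x+\kappa m_x|u_x|\le|\mu_x-\mu'_x|+\big((Q-\bar Q)\mathbf 1\big)_x+\big((Q'-\bar Q')\mathbf 1\big)_x .$$
The columns satisfy the analogous inequality, and all the right sides together sum to at most $6\delta$.

Let $\Phi$ be bounded, odd and nondecreasing. Multiplying these inequalities by $|\Phi(u_x)|$ and $|\Phi(v_y)|$ and summing gives
$$\sum_{x,y}\gamma_{xy}(u_x+v_y)\big(\Phi(u_x)+\Phi(v_y)\big)+\kappa\sum_xm_xu_x\Phi(u_x)+\kappa\sum_yn_yv_y\Phi(v_y)\le6\delta\sup|\Phi| .\tag{6}$$
Every summand on the left is nonnegative. Set $a=\delta/\kappa$. Taking $\Phi=\mathrm{sgn}$ yields
$$U:=\sum_xm_x|u_x|+\sum_yn_y|v_y|\le6a .$$

Let $\tau=1/\sqrt{\log(2k)}$, so that $s=a/\tau$ and $s^2=\delta a/T$. The rows with $|u_x|>\tau$ and the columns with $|v_y|>\tau$ contribute at most $2U/\tau\le12s$ to $\|J\|_1$.

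For the remaining entries, take $\Phi(z)=\mathrm{sgn}(z)\log(1+\min(|z|,\tau)/a)$. Its slope between $-v_y$ and $u_x$ is at least $1/(a+|u_x|+|v_y|)$. By (6),
$$\sum_{|u_x|,|v_y|\le\tau}\frac{\gamma_{xy}(u_x+v_y)^2}{a+|u_x|+|v_y|}\le6\delta\log(1+1/s).$$
We also have $\sum\gamma_{xy}(a+|u_x|+|v_y|)\le3(a+U)/T\le21a/T$. By Cauchy–Schwarz, these entries contribute at most $\sqrt{126}\,s\sqrt{\log(1+1/s)}$ to $\|J\|_1$.

Since $\|Q-Q'\|_1\le\|J\|_1+2\delta$ and $\delta\le s\le1$, the lemma follows. ∎

*Proof of Proposition 4.* The matrix $\tilde Q$ has marginals at most $\mu,\nu$, and it is a sum of one product per source cell. The budget is therefore at most $(5/\kappa)^D+2\le k^{C_\varepsilon}$.

Call a pair $(x,y)$ good if $G$ preserves $\|x\|^2$, $\|y\|^2$ and $\|x-y\|^2$ within a factor $1\pm\kappa$. By the chi-square tail bound, a fixed pair fails to be good with probability at most $6e^{-\kappa^2D/8}$.

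If a good pair has net points $z,z'$, then $w_{xy}$ is within $17\kappa$ of $(1-\|z-z'\|^2)_+$. This quantity depends only on the two cells. The matrices $Q,\tilde Q$ give equal mass to each pair of cells, and both are at most $e^{1/T}\mu\otimes\nu$. Hence
$$\mathbb E|\langle w,Q-\tilde Q\rangle|\le34\kappa+12e^{1/T}e^{-\kappa^2D/8}\le35\kappa .$$
The output costs at most $1-\langle w,\tilde Q\rangle$. By Lemma 2, its expected cost is at most $\mathrm{OT}_k+37\kappa$.

By (3), $\|\tilde Q-\tilde Q'\|_1\le\|Q-Q'\|_1+4\delta$. The rank-one term in the completion changes in $\ell_1$ by at most the sum of the changes in its two vectors and in their common mass. Therefore
$$\|P-P'\|_1\le4\|\tilde Q-\tilde Q'\|_1+2\delta\le122\,s\sqrt{\log(e/s)}.$$
∎

### A.3 Proof of Proposition 2

We first build a linear system whose approximate solutions cannot be chosen stably, and then encode it in a point cloud. Write $|\cdot|$ for Hamming weight and $H_2$ for binary entropy, and set $\beta=10^{-3}$. For $\theta\le1/2$, a Hamming ball of radius $\theta m$ in $\mathbb F_2^m$ has at most $2^{H_2(\theta)m}$ points.

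**Lemma 3.** *There is a constant $W$ such that, for all large $m$, there is a surjective $A\in\mathbb F_2^{r\times m}$ with $0.96m\le r\le m$, with at most $W$ ones in each row and column, and with*
$$|Ax|>m/5\quad\text{whenever}\quad\beta m\le|x|\le m/50.\tag{7}$$

*Proof.* Let $A_0$ be an $m\times m$ matrix with independent Bernoulli$(w/m)$ entries. Choose the constant $w$ so that $(1+e^{-2w\beta})/2\le2^{-0.999}$. For $|x|\ge\beta m$ and any $y$, independence of the rows gives $\Pr[A_0x=y]\le2^{-0.999m}$.

We have $H_2(1/50)+H_2(1/4)<0.96$. By a union bound, with probability $1-o(1)$, every $x$ in the range of (7) has $|A_0x|>m/4$.

Also $\mathbb E|\ker A_0|\le2^{H_2(\beta)m}+2^{0.001m}$, and $H_2(\beta)<0.0115$. So the corank of $A_0$ is at most $0.02m$ with probability $1-o(1)$.

Call a row heavy if it has more than $W$ ones or has a one in a column with more than $W$ ones. By Markov's inequality, this has probability at most $(w+w^2)/W$. For $W\ge200(w+w^2)$, at most $0.02m$ rows are heavy with probability at least $3/4$.

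Fix $A_0$ with all three properties. Delete the heavy rows, and keep a maximal independent set of the rest. At most $0.04m$ rows are lost, which gives the claim. ∎

**Lemma 4.** *Let $b\mapsto x(b)$ be any map from $\mathbb F_2^r$ to $\mathbb F_2^m$. Call an edge $\{b,b'\}$ of the hypercube calm if*
$$|Ax(b)-b|\le\beta m/2,\qquad|Ax(b')-b'|\le\beta m/2,\qquad|x(b)-x(b')|\le m/100 .$$
*For large $m$, at most half of the edges are calm.*

*Proof.* Let $\rho$ be the fraction of calm edges, and let $t$ be the largest even integer at most $m/10$. Run the simple random walk $b_0,\dots,b_t$ from a uniform start.

Let $S$ be its transition matrix with the entries of all non-calm edges set to zero. This matrix is symmetric. With the inner product of the uniform measure, the spectral theorem and Jensen's inequality give
$$\Pr[\text{all steps are calm}]=\langle\mathbf 1,S^t\mathbf 1\rangle\ge\langle\mathbf 1,S\mathbf 1\rangle^t=\rho^t .$$

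Suppose all steps are calm. Then $|A(x(b_j)-x(b_0))|\le t+\beta m\le m/5$ for each $j$. By (7), the distance $|x(b_j)-x(b_0)|$ never lies in $[\beta m,m/50]$. It starts at zero and changes by at most $m/100$ per step, so it stays below $\beta m$. Hence $b_t-b_0$ belongs to the fixed set
$$\{Ay+e:\ |y|\le\beta m,\ |e|\le\beta m\},$$
which has at most $2^{0.023m}$ elements.

Let $\sigma_1,\dots,\sigma_r$ be independent signs. By Fourier inversion and Khintchine's inequality, each value of $b_t-b_0$ has probability at most
$$\mathbb E\Big(\frac1r\sum_i\sigma_i\Big)^t\le(t/r)^{t/2}\le3^{-t}.$$
Thus $\rho\le2^{0.023m/t}/3<1/2$ for large $m$. ∎

**The point clouds.** Write each equation $(Ax)_e=b_e$ as a conjunction of clauses, one for each violating assignment of its variables. Replace each clause $\ell_1\vee\dots\vee\ell_j$ by the clauses
$$y_1\vee\dots\vee y_j,\qquad \neg y_1\vee\ell_1,\quad\dots,\quad\neg y_j\vee\ell_j,$$
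where the $y_i$ are fresh variables. Do this for both values of $b_e$. Any two of the resulting clauses share at most one variable.

Let $V_b$ consist of the $m$ original variables together with the fresh variables and clauses selected by $b$. Its numbers of variables and clauses do not depend on $b$, and both are $O(m)$. Given $k$, take $m=\lfloor k/C\rfloor$ for a large constant $C$, and add unused variables so that each $V_b$ has exactly $k$ variables. Then $n=|V_b|$ satisfies $k\le n=O(m)$. Flipping one bit of $b$ replaces $O(1)$ elements.

Let $V=\bigcup_bV_b$. Join each clause to its variables, and join two clauses if they share a literal. This graph has maximum degree at most a constant $\Delta$. Two clauses that contain a variable with opposite signs are never adjacent.

Put $\lambda=1/(2\Delta)$, and embed $V$ with the positive definite Gram matrix $\frac12(I+\lambda\,\mathrm{Adj})$. Adjacent vertices are at squared distance $1-\lambda$. All other pairs of distinct vertices, which we call *far*, are at squared distance $1$.

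Let $P$ be a $K$-anchor plan between two copies of the uniform measure on $V_b$, where $K\ge k$. The matrix $M=nP$ is doubly stochastic, so it has operator norm at most $1$. Its rank is at most $K$. If $E$ is the orthogonal projection onto its range, then
$$\|M-E\|_F^2=\|M\|_F^2-2\,\mathrm{tr}M+\mathrm{tr}E\le2(K-\mathrm{tr}M).\tag{8}$$
In particular, $\mathrm{tr}M\le K$. Let $\mathrm{far}(M)$ be the sum of the entries of $M$ on far pairs. Then
$$n\langle\mathbf C,P\rangle=(1-\lambda)(n-\mathrm{tr}M)+\lambda\,\mathrm{far}(M).\tag{9}$$

Since $A$ is surjective, the formula for $b$ is satisfiable. Attach each clause to a variable that satisfies it. This partitions $V_b$ into $k$ cliques. The plan that is uniform within each clique has $k$ anchors, $\mathrm{tr}M=k$ and $\mathrm{far}(M)=0$. Hence
$$n\,\mathrm{OT}_k=(1-\lambda)(n-k).\tag{10}$$

Define the *defect* of $P$ as a sum of three nonnegative terms:
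$$\mathrm{def}(P)=(K-k)+(K-\mathrm{tr}M)+\mathrm{far}(M).$$

**Lemma 5.** *There are an absolute constant $C_1$ and a map $P\mapsto x(P)\in\mathbb F_2^m$ such that, for $K$-anchor plans $P$ on $V_b$ and $P'$ on $V_{b'}$,*
$$|Ax(P)-b|\le C_1\mathrm{def}(P),$$
$$|x(P)-x(P')|\le C_1\big(\mathrm{def}(P)+\mathrm{def}(P')+n\,\mathrm{TV}(P,P')\big).$$

*Proof.* The identity $MM^T-M=M(M-E)^T+(M-E)(E-I)$ and (8) give
$$\|MM^T-M\|_F^2\le8(K-\mathrm{tr}M).$$
Set $\theta=1/(8(\Delta+1)^2)$ and $\tau=\theta^2/4$. Call $u\in V_b$ *clean* if row $u$ of $M$ has mass at most $\tau$ on far pairs and every entry in row $u$ of $MM^T-M$ has absolute value at most $\tau$. At most $8\,\mathrm{def}(P)/\tau^2$ vertices are not clean.

*Decoding.* A clean clause $a$ *claims* one of its variables $v$ if $M_{av}\ge\theta$. Suppose it does, and let $a'$ be a clause that contains $v$ with the opposite sign. Extend $M$ by zero outside $V_b$. The pair $a,a'$ is far, so
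$$\theta M_{a'v}\le(MM^T)_{aa'}\le2\tau,\qquad\text{and hence}\qquad M_{a'v}\le\theta/2.\tag{11}$$
All clauses that claim $v$ therefore contain it with the same sign. Give $v$ the value that satisfies them, and set unclaimed variables to $0$. Let $x(P)$ be the values of the original variables.

*Few clauses fail.* Say that a clause *fails* if it claims no variable. Among the clean clauses that fail, choose an independent set $B$ containing at least a fraction $1/(\Delta+1)$ of them. Let $U$ consist of $B$ and all clean variables. For $u\in U$, Cauchy–Schwarz on the closed neighborhood of $u$ gives
$$M_{uu}\ge(MM^T)_{uu}-\tau\ge\frac{(1-\tau)^2}{\Delta+1}-\tau\ge\frac1{2(\Delta+1)} .$$
Any adjacent pair in $U$ consists of a clause $a\in B$ and a variable $v$. For such a pair, $M_{av}<\theta$, and the symmetry of $MM^T$ gives $M_{va}\le M_{av}+2\tau\le2\theta$.

Each row of the principal submatrix on $U$ thus has off-diagonal sum at most $2\Delta\theta+\tau\le1/(4(\Delta+1))$. The submatrix is strictly diagonally dominant, so it is invertible and $|U|\le K$. Consequently $|B|\le K-k+8\,\mathrm{def}(P)/\tau^2$, and only $O(\mathrm{def}(P))$ clauses fail.

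*The two bounds.* Suppose no clause of equation $e$ fails. Each clause $y_1\vee\dots\vee y_j$ then claims some $y_i$. By (11), the clause $\neg y_i\vee\ell_i$ must claim the variable of $\ell_i$. So the claimed values rule out every violating assignment of $e$. It follows that $e$ is satisfied, which proves the first bound.

A parity depends on each of its variables, so all variables of such an equation are claimed. Thus only $O(\mathrm{def}(P))$ original variables that occur in some equation are unclaimed. Variables that occur in no equation are always set to $0$.

Finally, suppose $v$ is claimed under both $P$ and $P'$, with different values. If $a'$ claims it under $P'$, then $M'_{a'v}\ge\theta$, while (11) gives $M_{a'v}\le\theta/2$. So column $v$ contributes at least $\theta/2$ to $\|M-M'\|_1=2n\,\mathrm{TV}(P,P')$. This proves the second bound. ∎

*Proof of Proposition 2.* We may take $K=\lfloor(1+\varepsilon_0)k\rfloor$. Let $P_b$ be the output of the rule on $V_b$. By (9), (10) and $\lambda\le1/2$, the cost assumption gives
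$$\mathbb E\,\mathrm{def}(P_b)\le3\varepsilon_0n/\lambda.$$
Suppose also that $\mathbb E\,\mathrm{TV}(P_b,P_{b'})\le\varepsilon_0$ on every edge of the hypercube.

Since $n=O(m)$, there is an absolute constant $\sigma>0$ with $C_1\sigma n\le\beta m/2$. Set $x(b)=x(P_b)$. By Lemma 5, an edge is calm whenever both defects are at most $\sigma n$ and $\mathrm{TV}(P_b,P_{b'})\le\sigma$.

By Markov's inequality, each edge fails to be calm with probability at most $7\varepsilon_0/(\lambda\sigma)$. Choose $\varepsilon_0\le10^{-3}$ so that this is below $1/2$. Some seed then makes more than half of the edges calm, contradicting Lemma 4. ∎

### A.4 Proof of Corollary 1

Let $\mu=\nu$, and let $v^*$ be the optimal $k$-means cost of $\mu$. In a latent plan, let $a$ be the mean of $X$ given its source anchor and $b$ the mean of $Y$ given its target anchor. Put
$$v=\mathbb E\|X-a\|^2+\mathbb E\|Y-b\|^2,\qquad \rho=\mathbb E\|a-b\|^2 .$$
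Then $v\ge2v^*$. Given both anchors, $X$ and $Y$ are independent with means $a$ and $b$. Hence $\langle\mathbf C,P\rangle=v+\rho$, and
$$\mathcal L=v+\mathbb E\big[\|a-Z^x\|^2+\|Z^x-Z^y\|^2+\|Z^y-b\|^2\big]\ge v+\rho/3 .$$
Using an optimal $k$-means partition on both sides shows that $\mathrm{OT}_k=\min\mathcal L=2v^*$. Therefore
$$\langle\mathbf C,P\rangle-\mathrm{OT}_k\le3(\mathcal L-\min\mathcal L),$$
and Proposition 2 applies. ∎

### A.5 Proof of Proposition 5

Let $X\in\mathbb Z^d$ have independent coordinates, each a sum of $d$ independent random signs, and let $\mu$ be its law. For $p\in\{\pm1\}^d$, let $\nu_p$ be the law of $X+p$.

If $p,p'$ differ in one coordinate, then $\mathrm{TV}(\nu_p,\nu_{p'})$ is the distance between a binomial law and its shift by one step. By unimodality, this equals the largest binomial probability, which is at most $1/\sqrt d$.

Set $\lambda=10^{-3}$. The Gaussian kernel is positive definite, so $\{-d-1,\dots,d+1\}^d$ embeds as a set $V$ of diameter at most $1$ with
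$$\mathbf C_{xy}=1-\exp(-\lambda\|x-y\|^2/d).$$
Norms and inner products in this proof refer to the lattice coordinates.

The measure $\mu$ has $(d+1)^d\le k$ atoms, so every coupling is a $k$-anchor plan. Translation by $p$ shows that $\mathrm{OT}_k(\mu,\nu_p)\le\lambda$.

Consider a rule that meets the cost condition of Definition 1. Let $\bar P_p$ be its output on $(\mu,\nu_p)$, averaged over the seed. Its cost is at most $2\lambda$. For $(X,Y)\sim\bar P_p$, put $Z=Y-X$ and $\mathcal E=\{\|Z\|^2\le d/\lambda\}$. Since $1-e^{-z}\ge\min(1,z)/2$ for $z\ge0$,
$$\Pr(\mathcal E^c)\le4\lambda,\qquad\mathbb E\big[\|Z\|^2\mathbf 1_{\mathcal E}\big]\le4d.\tag{12}$$

We first show that the short moves point in direction $p$ on average. Let $S_X=\langle p,X\rangle/d$ and $S_Y=\langle p,Y\rangle/d$. Then $S_X$ has mean $0$ and variance $1$, and $S_Y$ has the law of $S_X+1$. Let $\varphi$ be clipping to $[-40,40]$. The marginals alone give
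$$\mathbb E[\varphi(S_Y)-\varphi(S_X)]\ge\Pr(|S_X|\le39)\ge1-39^{-2}.$$
The event $\mathcal O=\{\max(|S_X|,|S_Y|)>40\}$ has probability at most $3/40^2$. Pointwise,
$$\varphi(S_Y)-\varphi(S_X)\le(S_Y-S_X)\mathbf 1_{\mathcal E}+|S_Y-S_X|\mathbf 1_{\mathcal E\cap\mathcal O}+80\cdot\mathbf 1_{\mathcal E^c}.$$
Using $(S_Y-S_X)^2\le\|Z\|^2/d$, (12) and Cauchy–Schwarz, we obtain
$$\frac1d\,\mathbb E\big[\langle p,Z\rangle\mathbf 1_{\mathcal E}\big]\ge1-39^{-2}-\frac{2\sqrt3}{40}-320\lambda>\frac12 .$$

Now define $F_i(p)=\mathbb E_{\bar P_p}\big[Z_i\mathbf 1_{\mathcal E}\mathbf 1_{\{|Z_i|\le16\}}\big]$. By (12), discarding coordinates larger than $16$ loses at most $4d/16$ in total. So $\sum_ip_iF_i(p)\ge d/4$ for every $p$.

Averaging over $p$ gives an index $i$ and two sign vectors $p,p'$, differing only at $i$, with $F_i(p)-F_i(p')\ge1/2$. The integrand defining $F_i$ does not depend on $p$ and is bounded by $16$ in absolute value. Hence
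$$\mathrm{TV}(\bar P_p,\bar P_{p'})\ge1/64.$$
By convexity, the expected distance between the two outputs is at least $1/64>\varepsilon$. The two inputs are $d^{-1/2}$-close, so $\delta^*_\varepsilon(k,\infty)\le1/\sqrt d$. ∎
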